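# Minimizing Submodular Functions on Diamonds via Chain Insertion and Range Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Fujishige, Király, Makino, Takazawa, and Tanigawa that an integer-valued submodular function on a product of finite diamonds can be minimized in weakly polynomial time in the value oracle model. The earlier proofs rely on the ellipsoid method. The present one uses no linear programming and no algorithm for submodular set functions. It has two steps. A greedy procedure, which inserts elements into chains, finds an approximate minimizer on any product of finite lattices. On diamonds, approximate minimizers then yield a new submodular function with the same minimum and half the bound on its range.

## 1 Introduction

Let $L$ be a finite lattice. We call $f:L\to\mathbb{Q}$ **submodular** if $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y\in L$. The task is to minimize $f$ when it is accessible only through an oracle for its values. For the lattice of subsets of a finite set, this was done in polynomial time by Grötschel, Lovász, and Schrijver [6] with the ellipsoid method, and combinatorially by Schrijver [14] and by Iwata, Fleischer, and Fujishige [8].

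Products of non-distributive lattices occur in the theory of partitioned matrices [9] and in constraint satisfaction [1, 10]. The basic modular example is a **diamond**, which has a least element, a greatest element, and finitely many mutually incomparable **middle elements** between them. Kuivinen [11] found a pseudo-polynomial algorithm for products of diamonds. Fujishige, Király, Makino, Takazawa, and Tanigawa [5] then proved the following theorem. Here $L=U_1\times\dots\times U_n$, $m=\sum_i|U_i|$, and $M=\max_{x\in L}|f(x)|$.

**Theorem 1.** *Suppose that $U_1,\dots,U_n$ are finite diamonds and $f:L\to\mathbb{Z}$ is submodular. Then one can find a minimizer of $f$ with a number of arithmetic steps and oracle calls bounded by a polynomial in $m$ and $\log M$.*

Two proofs are known. The one in [5] uses the ellipsoid method to pass to a generalization of weighted fractional matroid matching, which it solves by augmenting walks and scaling. Recently Mizutani [13] gave a much shorter argument, which extends to products of finite modular lattices and is strongly polynomial. He runs the ellipsoid method directly. For each fractional point he selects a chain by a ratio rule, and he shows that the greedy vector of this chain gives a valid cut by proving an inequality for probability distributions on modular lattices.

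The purpose of this paper is an elementary proof of Theorem 1. It involves no polyhedra, fractional points, or duality, and it invokes no earlier theorem. Its first half applies to all finite lattices.

**Theorem 2.** *Suppose that $U_1,\dots,U_n$ are arbitrary finite lattices, given by their meet and join tables, and that $f:L\to\mathbb{Q}$ is submodular. For $0<\varepsilon\le1$, one can find $y\in L$ with*
$$f(y)-\min f\le\varepsilon(\max f-\min f)$$
*with a number of arithmetic steps and oracle calls bounded by a polynomial in $m$ and $1/\varepsilon$.*

The second half uses Theorem 2 to halve a bound on $\max f-\min f$ on diamonds. Once this bound is less than one, any point gives a minimizer.

The resulting algorithm is deterministic and combinatorial, and it need not know $M$. Unlike the algorithm of [13], it is only weakly polynomial, and no attempt is made to reduce its large exponent. The linear program solved in [5] is bypassed, so the combinatorial algorithm of [5] for that program is not reproved. Theorem 2 also gives a pseudo-polynomial algorithm for integer-valued functions on products of arbitrary finite lattices (Corollary 5), which appears to be new. It does not settle polynomial-time solvability in that generality, which is listed as open in [13].

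Several ingredients have precedents.

- Lemma 3 is the uncrossing argument behind Edmonds' greedy algorithm [3]. Its lattice form appears in the proof of [13, Lemma 3.1].
- For set functions, Algorithm 1 can be viewed as a conditional gradient method for a smoothed Lovász extension. Such smoothing, with random shifts, is used in [7, 12].
- Dadush, Végh, and Zambelli [2] reduce exact to approximate minimization of set functions. They use dual certificates and the ring families of [8], whereas our reduction needs only approximate minimizers.
- In Section 4.2, lowering $f$ at the two extreme elements is a device used in [2, 5]. Composing $f$ with a closure and adding a penalty is adapted from the treatment of ring families in [14]. The iteration in Claim 8 resembles the computation of least preimages under lattice homomorphisms [4, Chapter II].

Section 2 fixes notation. Section 3 proves Theorem 2, and Section 4 derives Theorem 1 from it.

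## 2 Problem Setting

Write $[k]=\{1,\dots,k\}$. The lattices $U_i$ are taken to be disjoint, with least elements $0_i$ and greatest elements $1_i$. The order $\preceq$ and the operations $\wedge,\vee$ on $L$ are coordinatewise, and $\mathbf 0$ and $\mathbf 1$ are the least and greatest points of $L$. For $u\in U_i$, let $\hat u\in L$ have $u$ in coordinate $i$ and $0_j$ in every other coordinate $j$.

The **range** of a submodular function $f$ is $\Delta(f)=\max f-\min f$, and the **excess** of a point $x$ is $e(x)=f(x)-\min f$. The excess is used only in the analysis. It is submodular and nonnegative, so
$$e(x\wedge y)\le e(x)+e(y),\qquad e(x\vee y)\le e(x)+e(y)\qquad(x,y\in L).\tag{1}$$

## 3 Approximate Minimization

Throughout this section the $U_i$ are arbitrary finite lattices.

### 3.1 Inserting a point into a chain

The following lemma is the lattice version of one pass of insertion sort.

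**Lemma 3.** *If $f$ is submodular and $\mathbf 0=y(0)\preceq y(1)\preceq\dots\preceq y(\ell)=\mathbf 1$, then every $x\in L$ satisfies*
$$\sum_{s=1}^{\ell}f\big((x\wedge y(s))\vee y(s-1)\big)\le f(x)+\sum_{s=1}^{\ell-1}f(y(s)).$$

*Proof.* Submodularity for the pair $x\wedge y(s)$ and $y(s-1)$ gives
$$f\big((x\wedge y(s))\vee y(s-1)\big)\le f(x\wedge y(s))-f(x\wedge y(s-1))+f(y(s-1)).$$
Sum over $s\in[\ell]$. The differences add up to $f(x)-f(\mathbf 0)$, and $-f(\mathbf 0)$ cancels $f(y(0))$. □

Thus inserting a minimizer makes a chain longer without increasing its total excess. If each step of the chain changes at most one coordinate, then the best point to insert can be found one coordinate at a time. To make almost all steps of this kind, we keep many copies of the chain, with the coordinates shifted against each other.

### 3.2 A proof of Theorem 2

Let $R=\lceil 2m^2/\varepsilon\rceil$ and $I_k=[k+nR]\times[R]$ for $k\ge0$. The algorithm keeps a nondecreasing sequence $c_i:\mathbb{Z}\to U_i$ for each $i\in[n]$. For integers $s,t$ and $x\in L$, define
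$$y(s,t)=\big(c_1(s-t),\,c_2(s-2t),\,\dots,\,c_n(s-nt)\big),$$
$$y(s,t;x)=(x\wedge y(s,t))\vee y(s-1,t).$$
A **jump** of $c_i$ is an integer $p$ with $c_i(p-1)\ne c_i(p)$. We call $(s,t)$ a **collision** if $s-it$ is a jump of $c_i$ for at least two indices $i$.

---
**Algorithm 1** Chain insertion

1. For each $i\in[n]$, set $c_i(s)=0_i$ for $s\le0$ and $c_i(s)=1_i$ for $s\ge1$.
2. **for** $k=1,\dots,R^2$ **do**
3. &emsp;Find $x\in L$ minimizing $F(x)=\sum f(y(s,t;x))$, where the sum is over all $(s,t)\in I_k$ that are not collisions.
4. &emsp;Replace each $c_i$ by the sequence $s\mapsto(x_i\wedge c_i(s))\vee c_i(s-1)$.
5. **return** a point of smallest $f$-value among the $y(s,t)$ with $(s,t)\in I_{R^2}$.
---

*Proof of Theorem 2.* The new value of $c_i(s)$ in Line 4 lies between the old values $c_i(s-1)$ and $c_i(s)$. Hence, after $k$ iterations, $c_i$ is still nondecreasing, equals $0_i$ for $s\le0$, and equals $1_i$ for $s>k$. In particular, only $k$ of its terms need to be stored. Note that Line 4 replaces $y(s,t)$ by $y(s,t;x)$.

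The $i$-th coordinate of $y(s,t;x)$ is $(x_i\wedge c_i(s-it))\vee c_i(s-it-1)$. It does not depend on $x$ unless $s-it$ is a jump of $c_i$. So each term of $F$ depends on at most one coordinate of $x$. Line 3 can therefore be carried out by choosing, for each $i$ separately, $x_i=u\in U_i$ that minimizes $F(\hat u)$. This shows that the running time is polynomial in $m$ and $R$.

At any time there are at most $m^2$ collisions. Indeed, the sequences have at most $m$ jumps in total. For a jump $p$ of $c_i$ and a jump $q$ of $c_j$ with $i\ne j$, the equations $s-it=p$ and $s-jt=q$ have at most one solution $(s,t)$.

Let $\Phi_k$ be the value of $\sum_{(s,t)\in I_k}e(y(s,t))$ after $k$ iterations. Write $\Delta=\Delta(f)$, and let $x^*$ be a minimizer of $f$. At the start of iteration $k$, for each $t\in[R]$, we have a chain
$$\mathbf 0=y(0,t)\preceq y(1,t)\preceq\dots\preceq y(k+nR,t)=\mathbf 1.$$
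The point $x$ of Line 3 satisfies
$$\Phi_k=\sum_{(s,t)\in I_k}e(y(s,t;x))\le\sum_{(s,t)\in I_k}e(y(s,t;x^*))+m^2\Delta\le\Phi_{k-1}+m^2\Delta.$$
The first inequality holds because $F(x)\le F(x^*)$ and each collision contributes a value in $[0,\Delta]$ to either sum. The second is Lemma 3, applied to $e$ and each of the $R$ chains, with $e(x^*)=0$.

Since $\Phi_0\le nR^2\Delta$, we obtain $\Phi_{R^2}\le2m^2R^2\Delta$. This is a sum of at least $R^3$ excesses, so the smallest of them is at most $2m^2\Delta/R\le\varepsilon\Delta$. □

### 3.3 Estimating the range

**Proposition 4.** *For a submodular function $f:L\to\mathbb{Z}$, an integer $D_0$ with $\Delta(f)\le D_0\le4nM$ can be computed with polynomially many (in $m$) steps and oracle calls.*

*Proof.* Use Theorem 2 to find $z$ with $e(z)\le\Delta(f)/(2n)$. Let $d=\max_u f(\hat u)-f(z)$, where $u$ runs over $\bigcup_iU_i$. Every point of $L$ is a join of $n$ points of the form $\hat u$. Hence (1) gives $\Delta(f)\le n(d+e(z))\le nd+\Delta(f)/2$. As $d\le2M$, we may take $D_0=2nd$. □

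Applying Theorem 2 with $\varepsilon=1/(D_0+1)$ gives a point of excess less than one, and hence the following.

**Corollary 5.** *An integer-valued submodular function on a product of explicitly given finite lattices can be minimized with a number of steps and oracle calls polynomial in $m$ and $M$.*

## 4 A Polynomial-time Algorithm on Diamonds

From now on each $U_i$ is a diamond. Give $0_i$ rank $0$, the middle elements rank $1$, and $1_i$ rank $2$. Let $\rho(x)$ be the sum of the ranks of the coordinates of $x$. Then $\rho$ is integer-valued and strictly increasing, $0\le\rho\le2n\le m$, and
$$\rho(x)+\rho(y)=\rho(x\wedge y)+\rho(x\vee y).$$
So adding any multiple of $\rho$ to a function preserves submodularity.

### 4.1 Range reduction and a proof of Theorem 1

**Lemma 6.** *Let $f:L\to\mathbb{Q}$ be submodular, and let a rational $D>0$ with $\Delta(f)\le D$ be given. With polynomially many (in $m$) steps and oracle calls, one can construct maps $\pi:L\to L$ and $p:L\to\mathbb{Q}_{\ge0}$ such that $f'=f\circ\pi+p$ is submodular and*
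$$\min f'=\min f,\qquad\Delta(f')\le D/2.$$
*Both maps can be evaluated in polynomially many (in $m$) steps without the oracle.*

The proof is given in Section 4.2. We first derive the main theorem.

*Proof of Theorem 1.* Take $D_0$ from Proposition 4. If $D_0=0$, then $f$ is constant. Otherwise let $r$ be the least integer with $2^r>D_0$, and put $f_0=f$. For $j=1,\dots,r$, apply Lemma 6 to $f_{j-1}$ with $D=D_0/2^{j-1}$, obtaining $f_j=f_{j-1}\circ\pi_j+p_j$.

Since $f_{j-1}\circ\pi_j\le f_j$ for every $j$, the point $y=\pi_1(\pi_2(\cdots\pi_r(\mathbf 0)\cdots))$ satisfies
$$f(y)\le f_r(\mathbf 0)\le\min f_r+D_0/2^r<\min f+1.$$
As $f$ is integer-valued, $y$ is a minimizer.

One evaluation of $f_j$ costs one call to the oracle for $f$ and $j\cdot\mathrm{poly}(m)$ steps. The algorithm therefore uses $r\cdot\mathrm{poly}(m)$ oracle calls and $r^2\cdot\mathrm{poly}(m)$ steps, where $r=O(\log(nM+2))$. □

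### 4.2 Proof of Lemma 6

The plan is to construct a join-preserving map that fixes the minimizers and takes only values of small excess. Set
$$K=\frac{D}{4m},\qquad\lambda=\frac{K}{22m^5}.$$
Since $D/\lambda=88m^6$, each use of Theorem 2 below takes time polynomial in $m$.

We first make the excess of $\mathbf 0$ and $\mathbf 1$ small. Use Theorem 2 with $\varepsilon=\lambda/D$ to find $z$ with $f(z)\le\min f+\lambda$. Replacing $z$ by $\mathbf 0$ or $\mathbf 1$ if one of them is better, we may assume $f(z)\le\min\{f(\mathbf 0),f(\mathbf 1)\}$. Let $\sigma:L\to L$ send $\mathbf 0$ and $\mathbf 1$ to $z$ and fix all other points, and put $g=f\circ\sigma$.

Then $g\le f$, $\min g=\min f$, and $\Delta(g)\le D$. The function $g$ is submodular, because the inequality is trivial for comparable pairs, and an incomparable pair contains neither $\mathbf 0$ nor $\mathbf 1$. For the rest of the proof, $e$ is the excess with respect to $g$, and $x^*$ is a minimizer of $g$. We have $e(\mathbf 0)=e(\mathbf 1)\le\lambda$.

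**Claim 7.** *For every $i\in[n]$ and $u\in U_i$ one can compute $b_u\in L$, with $b_{0_i}=\mathbf 0$, such that*

- *$(b_u)_i\succeq u$ and $e(b_u)\le2m\lambda$;*
- *if $u\preceq x_i^*$, then $b_u\preceq x^*$.*

*Proof.* The point $b_{0_i}=\mathbf 0$ has these properties, so let $u\ne0_i$. The set $L_u=\{x\in L\mid x_i\succeq u\}$ is a product of lattices, and $g+\lambda\rho$ is submodular on it with range at most $D+m\lambda\le2D$. By Theorem 2 with $\varepsilon=\lambda/(4D)$, we find $b_u\in L_u$ minimizing $g+\lambda\rho$ over $L_u$ up to an error of $\lambda/2$. Comparing $b_u$ with $\mathbf 1\in L_u$ gives
$$e(b_u)\le\lambda+m\lambda+\lambda/2\le2m\lambda.$$

Suppose that $u\preceq x_i^*$. Then $b_u\wedge x^*\in L_u$, and $g(b_u\wedge x^*)\le g(b_u)$ by (1). If $b_u\wedge x^*\ne b_u$, then $b_u\wedge x^*$ has smaller rank, so its value under $g+\lambda\rho$ is smaller by at least $\lambda$. This contradicts the choice of $b_u$. □

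**Claim 8.** *One can construct a map $\kappa:L\to L$, computable in polynomially many (in $m$) steps without the oracle, such that for all $x,y\in L$:*

(a) *$\kappa(x\vee y)=\kappa(x)\vee\kappa(y)$;*

(b) *$\kappa(x)\succeq x$ and $\kappa(x^*)=x^*$;*

(c) *$e(\kappa(x))\le K$.*

*Proof.* Fix $i\in[n]$ and define $\theta:L\to L$ by
$$\theta(w)=\bigwedge_{u,v\in U_i:\ u\vee v=1_i}\big((b_u\wedge w)\vee(b_v\wedge w)\big).$$
We have $\theta(w)\preceq w$, and the $j$-th coordinate of $\theta(w)$ depends only on $w_j$. A diamond has no chain of four distinct elements. Hence, in each coordinate, two consecutive terms of $\mathbf 1,\theta(\mathbf 1),\theta^2(\mathbf 1),\theta^3(\mathbf 1)$ agree, and the sequence is constant from there on. Thus $w=\theta^2(\mathbf 1)$ is a fixed point of $\theta$. Also $w_i=1_i$, because $(b_u)_i\succeq u$ for all $u\in U_i$ implies that $\theta$ preserves the value $1_i$ in coordinate $i$.

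Put $d_u=b_u\wedge w$ for $u\in U_i$. We show that
$$d_{u\vee v}=d_u\vee d_v\qquad(u,v\in U_i).\tag{2}$$
If $u\vee v=1_i$, then $w=\theta(w)\preceq d_u\vee d_v\preceq w$. The case $u=v=1_i$ shows that $d_{1_i}=w$, so (2) holds whenever $u\vee v=1_i$. In any other case $u=v$ or one of $u,v$ is $0_i$, and (2) holds because $d_{0_i}=\mathbf 0$.

Carry out this construction for every $i$, and define
$$\kappa(x)=d_{x_1}\vee d_{x_2}\vee\dots\vee d_{x_n}.$$
Property (a) follows from (2). For $u\in U_i$ we have $(d_u)_i=(b_u)_i\succeq u$ and $d_u\preceq b_u$. The former gives $\kappa(x)\succeq x$. The latter, with Claim 7, gives $\kappa(x^*)\preceq x^*$. This proves (b).

For (c), put $\delta=2m\lambda$ and $q=|U_i|$. The meet defining $\theta$ has at most $q^2$ terms, so (1) yields $e(\theta(x))\le2q^2(\delta+e(x))$ for all $x$. Starting from $e(\mathbf 1)\le\delta$, we get in turn
$$e(\theta(\mathbf 1))\le4q^2\delta,\qquad e(w)\le10q^4\delta,\qquad e(d_u)\le11q^4\delta.$$
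Therefore $e(\kappa(x))\le11\delta\sum_i|U_i|^4\le11m^4\delta=K$. □

We now complete the proof of Lemma 6. Let $\pi=\sigma\circ\kappa$ and $p(x)=K\big(\rho(\kappa(x))-\rho(x)\big)$, so that $f'=g\circ\kappa+p$. By (b), we have $0\le p\le mK$ and $f'(x^*)=g(x^*)$. Hence $\min f'=\min g=\min f$. By (c), $\Delta(f')\le K+mK\le D/2$.

It remains to check that $f'$ is submodular. Let $h=g+K\rho$, which is submodular. Since $f'=h\circ\kappa-K\rho$, it suffices to consider $h\circ\kappa$. By (a), $\kappa$ is monotone, so $\kappa(x\wedge y)\preceq\kappa(x)\wedge\kappa(y)$. If these two points differ, then the first has rank smaller by at least one, while by (c) its $g$-value is larger by at most $K$. In either case,
$$h(\kappa(x\wedge y))\le h(\kappa(x)\wedge\kappa(y)).$$
Together with (a), this gives
$$h(\kappa(x\wedge y))+h(\kappa(x\vee y))\le h(\kappa(x)\wedge\kappa(y))+h(\kappa(x)\vee\kappa(y))\le h(\kappa(x))+h(\kappa(y)).$$
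This proves Lemma 6, and with it Theorem 1. □

**Remark 9.** In the algorithm for Theorem 1, all function values, and all the sums compared in Algorithm 1, are integer multiples of $1/(88m^62^r)$ of absolute value at most $\mathrm{poly}(m)\cdot M$. The algorithm is therefore polynomial in the bit model as well.
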